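# Scheduled Stragglers Accelerate Consensus ADMM on Large Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous distributed ADMM is usually viewed as a trade: iterations become cheaper, but more of them are needed. We show that asynchrony can also reduce the number of iterations. Consider the unmodified asynchronous consensus ADMM of Zhang and Kwok, with $N$ workers and a horizon $T\le N^{1-\varepsilon}$. We give a random pattern of temporary worker failures, depending only on $N$ and $T$, under which the root-mean-square KKT residual of the last iterate is $O_\varepsilon(1/T)$. This holds for every penalty and every closed convex problem with a KKT point. The worst case of synchronous ADMM is $\Theta(1/\sqrt T)$, and no arrival pattern improves on the order $1/T$. A large cluster is necessary: for $N\ge3$, patterns chosen independently of the data beat the synchronous worst case by at most a fixed power of $N$. The results concern orders of growth, and our constants are large.

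## 1. Introduction

Many learning problems with data spread over $N$ machines take the consensus form

$$\min_{x_1,\dots,x_N,z\in\mathbb R^n}\ \sum_{i=1}^N f_i(x_i)\quad\text{subject to}\quad x_i=z,\ \ i=1,\dots,N. \tag{1}$$

The alternating direction method of multipliers (ADMM) solves (1) with one master and $N$ workers (Boyd et al., 2011). In its synchronous form (sync-ADMM), the master waits for every worker. Zhang & Kwok (2014) proposed async-ADMM, in which the master proceeds once $S$ workers have reported, provided that no stored report is more than $\tau$ iterations old.

Their bound on an averaged optimality gap is $O(N\tau/(TS))$, which is smallest in the synchronous case. In their experiments, sync-ADMM needs the fewest iterations, and suspending a worker delays progress. The advantage of asynchrony appears only in wall clock time.

Must synchrony win when iterations are counted? More pointedly, *can temporary worker failures make ADMM converge faster?*

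We show that they can. The master keeps averaging the last report of an absent worker, so a random group of absent workers pulls the consensus variable towards an earlier value. If they return at a suitable pace, this pull damps the oscillations that make ADMM slow. For convex problems with a KKT point and $T\le N^{1-\varepsilon}$, the worst-case last-iterate residual falls from order $1/\sqrt T$ to the optimal order $1/T$, in root mean square. No update formula or parameter is changed. We also prove that, for data-independent patterns with $N\ge3$, the order $1/T$ requires $T$ to be at most polynomial in $N$.

Section 2 reviews the algorithm and related work. Section 3 describes the failure pattern, and Section 4 states the results. Section 5 gives an exactly solvable example, and Section 6 concludes. Proofs are in the appendices.

## 2. Related Work

### 2.1. Synchronous and Asynchronous Consensus ADMM

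Let $|\cdot|$ be the Euclidean norm. For tuples $w=(w_1,\dots,w_N)$, put
$$\langle w,w'\rangle=\frac1N\sum_i\langle w_i,w_i'\rangle,\qquad \bar w=\frac1N\sum_iw_i,\qquad w^\perp=w-\bar w,$$
and let $\|\cdot\|$ be the associated norm. A vector of $\mathbb R^n$ is identified with a constant tuple.

In async-ADMM with penalty $\beta>0$, worker $i$ reports a pair $(x_i,\lambda_i)$, of which the master uses only $x_i+\lambda_i/\beta$. Let $w_i$ be the value stored at the master and $v_i$ the value in the worker's next report. On receiving $z$, the worker sets $\lambda_i=\beta(w_i-z)$ and $x_i=\operatorname{prox}_{f_i/\beta}(2z-w_i)$. Its next report is therefore
$$\Psi_i(w_i,z)=w_i-z+\operatorname{prox}_{f_i/\beta}(2z-w_i).$$
A master iteration with arrival set $\Phi$ performs, in order,

$$w_i\leftarrow v_i\ \ (i\in\Phi),\qquad z\leftarrow\bar w,\qquad v_i\leftarrow\Psi_i(w_i,z)\ \ (i\in\Phi). \tag{2}$$

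A *schedule* is a sequence of arrival sets, and $w^k$ denotes the stored tuple after $k$ iterations. An iteration is *full* if every worker arrives.

Define $(\mathcal Dw)_i=\Psi_i(w_i,\bar w)$. Initially, and after every full iteration, $v=\mathcal Dw$. Thus sync-ADMM is the Douglas–Rachford iteration $w\leftarrow\mathcal Dw$ (Eckstein & Bertsekas, 1992).

We allow any $w^0$. This is equivalent to the usual start $w^0=0$, by replacing $f_i(x)$ with $f_i(x+\bar w^0)+\beta\langle w_i^0-\bar w^0,x\rangle$.

Later analyses of asynchronous ADMM and fixed-point methods bound the harm done by delays (Chang et al., 2016; Peng et al., 2016; Wu et al., 2023). Hannah & Yin (2017) give conditions under which the synchronous iteration complexity is asymptotically matched.

### 2.2. Acceleration and Useful Delays

The last-iterate residual of sync-ADMM has worst-case order $1/\sqrt T$ (Davis & Yin, 2016). For two-block ADMM, uniform averaging does not repair this for the KKT residual (Chen et al., 2026).

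The order $1/T$ is known for *modified* methods that add an anchor or momentum (Halpern, 1967; Lieder, 2021; Kim, 2021; Sun et al., 2024). Nguyen-Trung & Tran-Dinh (2025) study accelerated fixed-point methods with stale information. In our result, the staleness itself supplies the acceleration.

The closest idea is that of Mitliagkas et al. (2016), who interpret asynchrony in stochastic gradient descent as implicit momentum. Even et al. (2021) observe that removing links can speed up decentralized optimization with delays. We know of no earlier result in which the arrival pattern alone improves the worst-case order of ADMM.

## 3. Scheduling Temporary Failures

### 3.1. One Round

A round starts with full iterations. A small random group of workers then falls silent, and its members return gradually. Put $\varphi_t=8/(t+8)$.

**Algorithm 1** Round$(s,\sigma)$, for an integer $s\ge8$ and a real $\sigma>s$.

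1. Run $s^2$ full iterations.
2. Order the workers uniformly at random, independently of the past. Put $\hat\sigma=\lceil\sigma\rceil$.
3. For $s\le t<\hat\sigma$, let $B_t$ consist of the first $\lfloor\varphi_tN\rfloor$ workers. Put $B_{\hat\sigma}=\emptyset$.
4. For $t=s+1,\dots,\hat\sigma$, run one iteration in which exactly the workers outside $B_t$ arrive.

The master can produce this pattern by leaving some reports unread. Every round ends with a full iteration.

### 3.2. The Whole Schedule

For $1\le T\le N$, define
$$\kappa=\frac{\log(2N)}{\log(2N/T)}.$$

**Algorithm 2** Schedule for $N$ workers and $T$ iterations.

1. Set $L=2+\lfloor\log_{3/2}\kappa\rfloor$, $s=\lfloor\sqrt{T/(2L+1)}\rfloor$ and $\sigma=s^2$.
2. While $s\ge8$ and $\sigma>s$, run Round$(s,\sigma)$ and replace $\sigma$ by
$$\sigma'=\sigma\max\{\sqrt{\sigma/N},\,1/\sqrt s\}. \tag{3}$$
3. Run full iterations until the master's clock reaches $T$.

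### 3.3. Discussion

Suppose that a random fraction $\varphi$ of the workers has been silent since the master stored $w$. In expectation, their reports contribute $\varphi\bar w$ to the master's average. They therefore act as a Halpern-type anchor on the consensus variable.

The imitation is imperfect. The silent workers are only a sample, their objectives are missing from the computation, and they return with obsolete states. Consequently a round ends *near* a point with small residual, while its own residual may still be large. The later, shorter rounds remove this error.

## 4. Convergence Analysis

**Assumption 4.1** Each $f_i$ is closed, proper and convex. There are $z^*$ and $\lambda_i^*$ with $-\lambda_i^*\in\partial f_i(z^*)$ and $\sum_i\lambda_i^*=0$.

The fixed points of $\mathcal D$ are exactly the tuples $(z^*+\lambda_i^*/\beta)_i$. Let $R=\operatorname{dist}(w^0,\operatorname{Fix}\mathcal D)$. We measure accuracy by
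$$r(w)=\|w-\mathcal Dw\|.$$
This is a KKT residual. Indeed, put $x_i=\operatorname{prox}_{f_i/\beta}(2\bar w-w_i)$ and $g_i=\beta(2\bar w-w_i-x_i)$. Then $g_i\in\partial f_i(x_i)$ and

$$r(w)^2=\|x-\bar w\|^2=\frac1N\sum_i|x_i-\bar x|^2+\frac{|\bar g|^2}{\beta^2}. \tag{4}$$

**Theorem 4.2** *There is an absolute constant $C$ with the following property. Let Assumption 4.1 hold, let $\beta>0$, and let $1\le T\le N$. Under Algorithm 2, async-ADMM satisfies*
$$\big(\mathbb E\,r(w^T)^2\big)^{1/2}\le C\kappa^{18}\,\frac RT .$$
*In each iteration, at most $CN\sqrt{\kappa/T}$ workers are absent, and all workers have the same unconditional probability of arriving.*

The bound can be read as follows.

- If $T\le N^{1-\varepsilon}$, then $\kappa\le1/\varepsilon$, and the rate is $O_\varepsilon(R/T)$.
- For every $T\le N$, we have $\kappa\le\log_2(2N)$, so the rate is $R/T$ up to logarithmic factors.
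- The run uses no more messages or subproblem solves than $T$ iterations of sync-ADMM.

Under an error bound, the gain persists for arbitrarily long runs.

**Corollary 4.3** *In addition to Assumption 4.1, suppose that $\operatorname{dist}(w,\operatorname{Fix}\mathcal D)\le H\,r(w)$ for all $w$, where $H\ge1$. Let $0<\varepsilon<1$, and assume that $T=\lceil2C\varepsilon^{-18}H\rceil$ is at most $N^{1-\varepsilon}$. Independent repetitions of Algorithm 2 give*
$$\mathbb E\operatorname{dist}(w^{jT},\operatorname{Fix}\mathcal D)^2\le4^{-j}R^2,\qquad j=0,1,\dots$$

This follows by applying Theorem 4.2 conditionally to each repetition.

In the next theorem, an *instance* consists of functions satisfying Assumption 4.1 and a starting point with $R>0$.

**Theorem 4.4** *Let $\beta>0$ and $T\ge1$.*

*(a) For $N\ge2$, there is an instance on which sync-ADMM has $r(w^T)\ge R/\sqrt{e(T+1)}$.*

*(b) For $N\ge2$, there is an instance on which every schedule has $r(w^T)\ge R/(\sqrt6\,(T+1))$.*

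*(c) There is an absolute constant $C'$ such that, for $N\ge3$ and every fixed probability distribution on schedules, some instance with $n=2$ has*
$$\big(\mathbb E\,r(w^T)^2\big)^{1/2}\ge\frac{R}{N^{C'}\sqrt T}.$$

Parts (a) and (b) adapt standard examples (Bauschke et al., 2014; Arjevani & Shamir, 2015). Together with Theorem 4.2, they show that for $T\le N^{1-\varepsilon}$ the best schedule has worst case $\Theta_\varepsilon(R/T)$, and the synchronous one is worse by a factor of order $\sqrt T$.

Part (c) places no restriction on $S$ or $\tau$. It shows that a data-independent schedule can attain $O(R/T)$ only if $T$ is at most polynomial in $N$.

## 5. An Example

Let $n=N\ge2$, and suppose that worker $i$ knows only the $i$th coordinate of a vector $b$. Thus $f_i$ is the indicator of $\{x:x(i)=b(i)\}$, and $\beta$ has no effect.

Translate $b$ to the origin. The problem separates by coordinates. In coordinate $i$, consider the plane spanned by the constant tuple and the tuple supported on worker $i$. By Appendix B.1, $\mathcal D$ acts on this plane as $\cos\alpha$ times a rotation by $\alpha$, where $\sin\alpha=N^{-1/2}$. It vanishes on the orthogonal complement.

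From a consensus start, sync-ADMM therefore has distance exactly $(1-1/N)^{k/2}R$ after $k$ iterations. To reach distance $\delta R$, with $\delta\le1/2$, it needs $\Theta(N\log(1/\delta))$ iterations.

The same decomposition gives the error bound with $H=\sqrt N$. For large $N$, Corollary 4.3 applies with $\varepsilon=1/4$. With scheduled failures, $O(\sqrt N\log(1/\delta))$ iterations give the same accuracy in root mean square.

## 6. Conclusion

On a large cluster, temporary worker failures can give unmodified async-ADMM the optimal last-iterate order, which sync-ADMM misses. For data-independent schedules, polynomially many workers are both sufficient and necessary.

We have not determined the exact exponent of $N$, or the best rate for $T>N$. The schedule uses the horizon $T$, and its constants are too large to predict a gain on small clusters.

## Appendix A. Proof of Theorem 4.2

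Replacing $f_i$ by $f_i/\beta$, assume $\beta=1$. The map $\mathcal R_i=2\operatorname{prox}_{f_i}-I$ is nonexpansive, and

$$\Psi_i(w_i,z)=\tfrac12w_i+\tfrac12\mathcal R_i(2z-w_i). \tag{5}$$

Hence $\Psi_i$ is 1-Lipschitz in $z$. Since $w\mapsto2\bar w-w$ is an isometry, $\mathcal D$ is firmly nonexpansive. In particular, $r(\mathcal Dw)\le r(w)$.

We track a version of Peetre's $K$-functional,
$$Y_\sigma(w)=\min_p\Big\{\frac{\|w-p\|}{\sigma}+r(p)\Big\}.$$
As $\sigma$ grows, $Y_\sigma$ is nonincreasing and $\sigma Y_\sigma$ is nondecreasing. Also, $Y_\sigma(\mathcal Dw)\le Y_\sigma(w)$ and $Y_\sigma(w^0)\le R/\sigma$.

**Lemma A.1** *If $k\ge s^2$, then $r(\mathcal D^kw)\le Y_s(w)$.*

*Proof.* For any $p$, firm nonexpansiveness gives
$$\sum_{j=0}^k\|(I-\mathcal D)\mathcal D^jw-(I-\mathcal D)\mathcal D^jp\|^2\le\|w-p\|^2.$$
Take the smallest term, and use that $r$ is nonincreasing along both orbits. ∎

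### A.1. An Ideal Trajectory

The next lemma is an anchoring estimate. It uses a time-weighted energy, as in analyses of Halpern's iteration and of vanishing damping (Su et al., 2016). The later rounds need it relative to a point $p$ that is not a solution.

**Lemma A.2** *Let $8\le s<\hat\sigma$ be integers, and let $K\ge\max\{\hat\sigma Y_{\hat\sigma}(w),\,s\,r(w)\}$. Define*
$$y^s=w,\qquad z^t=(1-\varphi_t)\bar y^t+\varphi_t\bar w,\qquad y_i^{t+1}=\Psi_i(y_i^t,z^t).$$
*Then $\|y^t-w\|\le43K$ and $r(y^t)\le200K/t$ for $s\le t\le\hat\sigma$.*

*Proof.* Let $F(x)=\frac1N\sum_if_i(x_i)$, and put
$$x_i^t=\operatorname{prox}_{f_i}(2z^t-y_i^t),\qquad d^t=x^t-z^t=y^{t+1}-y^t,\qquad h^t=y^t-z^t.$$
Then
$$g^t:=z^t-y^{t+1}=-h^t-d^t\in\partial F(x^t).$$
Write $\xi_t=z^t-\bar w$ and $\Delta_t=z^t-z^{t-1}$. We have $\xi_s=0$ and
$$\bar h^t=\frac8t\xi_t=\varphi_t(\bar y^t-\bar w).$$

Choose $p$ with $\|w-p\|+\hat\sigma\rho\le K$, where $\rho=r(p)$. Put $q=\mathcal Dp$, $d^\circ=q-p$, $x^\circ=\bar p+d^\circ$ and $g^\circ=\bar p-q$. Then
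$$g^\circ\in\partial F(x^\circ),\qquad \bar g^\circ=-\bar d^\circ,\qquad\|w-q\|\le K,\qquad t\rho\le K.$$

*Step 1: monotonicity.* Let $t>s$. Expand $\langle x^t-x^{t-1},g^t-g^{t-1}\rangle\ge0$, using $d^{t-1}=\Delta_t+h^t-h^{t-1}$. This gives
$$\|d^t\|^2-\|d^{t-1}\|^2\le2\langle d^t,d^t-d^{t-1}\rangle\le-2\langle\Delta_t,\bar h^t-\bar h^{t-1}\rangle.$$
Multiply by $t(t-1)$ and set $A_t=t(t+1)\|d^t\|^2$. Then

$$A_t-A_{t-1}\le2t\|d^t\|^2-16t|\Delta_t|^2+16\langle\xi_t,\Delta_t\rangle. \tag{6}$$

*Step 2: function values.* Define
$$G_t=F(x^t)-F(x^\circ)-\langle g^t,d^t\rangle-\langle g^\circ,z^t-x^\circ\rangle.$$
The subgradient inequality at $x^{t-1}$ gives
$$G_t-G_{t-1}\ge\langle g^{t-1}-g^t,d^t\rangle+\langle g^{t-1}-g^\circ,\Delta_t\rangle.$$
Here $g^{t-1}-g^t=d^t-\Delta_t$ and $g^{t-1}=-\Delta_t-h^t$. By Young's inequality,
$$G_t-G_{t-1}\ge\tfrac12\|d^t\|^2-2|\Delta_t|^2-\tfrac8t\langle\xi_t,\Delta_t\rangle-\tfrac12\rho^2.$$

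Use this to bound $2t\|d^t\|^2$ in (6). Since $2\langle\xi_t,\Delta_t\rangle=|\xi_t|^2-|\xi_{t-1}|^2+|\Delta_t|^2$ and $t\ge3$,
$$A_t-A_{t-1}\le4t(G_t-G_{t-1})+24(|\xi_t|^2-|\xi_{t-1}|^2)+2t\rho^2.$$
Now $\|d^s\|=r(w)$, so $A_s\le2K^2$. Summation yields

$$A_t\le4K^2+24|\xi_t|^2+4tG_t-4sG_s-4\sum_{k=s}^{t-1}G_k. \tag{7}$$

*Step 3: bounds on $G$.* Put $\eta^k=g^\circ-g^k$ and $\Lambda_k=\|(y^k-q)^\perp\|$. Convexity gives

$$\langle\eta^k,d^k\rangle\le G_k\le\langle\eta^k,x^\circ-z^k\rangle. \tag{8}$$

Moreover,
$$(\eta^k)^\perp=(y^{k+1}-q)^\perp,\qquad\bar\eta^k=\bar h^k+\bar d^k-\bar d^\circ.$$
Since $I-\operatorname{prox}_{f_i}$ is nonexpansive, $\|\eta^s\|\le\|w-p\|$. Hence $-sG_s\le K^2$.

Let $c_k=|\bar y^k-\bar w|^2$, so that $2\langle\bar h^k,\bar d^k\rangle=\varphi_k(c_{k+1}-c_k-|\bar d^k|^2)$. The lower bound in (8), with $\varphi_{k+1}\le\varphi_k\le1$, gives
$$2G_k\ge\Lambda_{k+1}^2-\Lambda_k^2+\varphi_{k+1}c_{k+1}-\varphi_kc_k-\rho^2.$$
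As $c_s=0$ and $\Lambda_s\le K$,
$$-4\sum_{k=s}^{t-1}G_k\le4K^2-2\Lambda_t^2.$$

Put $X=|\xi_t|$, $Z=t\|d^t\|$ and $\Lambda=\Lambda_t$. We have $|\bar x^\circ-\bar w|=|\bar q-\bar w|\le K$ and $(x^\circ)^\perp=(d^\circ)^\perp$. The upper bound in (8) gives
$$tG_t\le-8X^2+8KX+(Z+K)(X+K)+K(\Lambda+Z).$$

*Step 4: conclusion.* Substitution in (7) gives
$$Z^2-4ZX+8X^2+2\Lambda^2\le36KX+8KZ+4K\Lambda+16K^2.$$
Since $4ZX\le\frac23Z^2+6X^2$,
$$\tfrac13(Z-12K)^2+2(X-9K)^2+2(\Lambda-K)^2\le228K^2.$$
Thus $Z\le39K$, $X\le20K$ and $\Lambda\le12K$.

It follows that $|\bar y^t-\bar w|=(1+8/t)X\le40K$ and $\|(y^t-w)^\perp\|\le13K$, which proves the first claim. By (5), $r(y^t)\le\|d^t\|+|\bar h^t|\le200K/t$. ∎

### A.2. Failures Imitate the Ideal Trajectory

**Lemma A.3** *Run steps 2–4 of Algorithm 1 from the state $(w,\mathcal Dw)$, and let $w^+$ be the final stored tuple. Let $y^t$ be as in Lemma A.2, and put $M=\max_{s\le t\le\hat\sigma}\|y^t-w\|$. Then*
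$$\big(\mathbb E\|w^+-y^{\hat\sigma}\|^2\big)^{1/2}\le6M\big(\sqrt{\hat\sigma/N}+1/\sqrt s\big).$$

*Proof.* Let $u^t$ be the stored tuple after the iteration labelled $t$, with $u^s=w$. A worker $j\in B_t$ still has stored value $w_j$ and pending report $(\mathcal Dw)_j=y_j^{s+1}$. The other workers satisfy

$$u_i^{t+1}=\Psi_i\Big(u_i^t,\ \frac1N\sum_{k\notin B_t}u_k^t+\frac1N\sum_{j\in B_t}w_j\Big). \tag{9}$$

The right side is a nonexpansive function of $(u_i^t)_{i\notin B_t}$. This follows from (5), because $\frac2N\mathbf 1\mathbf 1^\top-I$ has norm at most one in every dimension up to $N$.

If we insert $y^t$ for $u^t$ in (9), the second argument differs from $z^t$ by
$$e_t=\varphi_t(\bar y^t-\bar w)-\frac1N\sum_{j\in B_t}(y_j^t-w_j).$$
The trajectory $y$ does not depend on the random ordering. Put $m_t=|B_t|$, so that $0\le\varphi_t-m_t/N\le\min\{\varphi_t,1/N\}$ for $t<\hat\sigma$. The variance bound for sampling without replacement gives
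$$\mathbb E|e_t|^2\le\Big(\varphi_t-\frac{m_t}N\Big)^2|\bar y^t-\bar w|^2+\frac{m_t}{N^2}\|(y^t-w)^\perp\|^2\le\frac{\varphi_tM^2}N.$$

Define
$$E_t^2=\frac1N\sum_{i\notin B_t}|u_i^t-y_i^t|^2,\qquad J_t^2=\frac1N\sum_{j\in B_t\setminus B_{t+1}}|y_j^{s+1}-y_j^{t+1}|^2.$$
Then $E_s=0$ and $E_{t+1}^2\le(E_t+|e_t|)^2+J_t^2$. By induction,
$$\|w^+-y^{\hat\sigma}\|=E_{\hat\sigma}\le\sum_t|e_t|+\Big(\sum_tJ_t^2\Big)^{1/2},$$
where the sums run over $s\le t<\hat\sigma$. Also,
$$\mathbb E\sum_tJ_t^2\le4M^2\sum_t\frac{m_t-m_{t+1}}N\le4M^2\varphi_s.$$
Minkowski's inequality and $\varphi_t\le8/t$ finish the proof. ∎

### A.3. Combining the Rounds

Suppose that Round$(s,\sigma)$ takes $w$ to $w^+$. By Lemma A.1 and the monotonicity properties of $Y$, Lemma A.2 applies to $\mathcal D^{s^2}w$ with $K=\hat\sigma Y_\sigma(w)$.

Take $p=y^{\hat\sigma}$ in the definition of $Y_{\sigma'}(w^+)$. Lemma A.3, (3) and $\hat\sigma\le9\sigma/8$ give

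$$\big(\mathbb E\,Y_{\sigma'}(w^+)^2\big)^{1/2}\le\Big[258\,\frac{\hat\sigma}{\sigma'}\Big(\sqrt{\frac{\hat\sigma}N}+\frac1{\sqrt s}\Big)+200\Big]Y_\sigma(w)\le1000\,Y_\sigma(w). \tag{10}$$

We next count the rounds. Before the last round, at most one update (3) uses the factor $1/\sqrt s$, since two would give $\sigma\le s$. Every other update multiplies $\log(N/\sigma)$ by $3/2$. This quantity starts above $\log(2N/T)$, never decreases, and is below $\log(2N)$ whenever a round begins. Hence there are at most $L$ rounds.

Each round takes at most $2s^2$ iterations, so at least $s^2$ full iterations remain at the end. If $s\ge8$, apply (10) conditionally to each round, and then apply Lemma A.1. This gives
$$\big(\mathbb E\,r(w^T)^2\big)^{1/2}\le1000^L\frac R{s^2}\le4(2L+1)\,1000^L\,\frac RT.$$
If $s<8$, all iterations are full, and $r(w^T)\le R\le64(2L+1)R/T$.

Since $\log_{3/2}1000<18$, the stated rate follows. During a round, the absent fraction is at most $8/s=O(\sqrt{\kappa/T})$. The arrival probabilities are equal by symmetry. ∎

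## Appendix B. Proof of Theorem 4.4

Again we may take $\beta=1$.

### B.1. Proof of Part (a)

Suppose that each $f_i$ is the indicator of a subspace with orthogonal projector $P_i$. Suppose also that a unit vector $u$ satisfies $\frac1N\sum_iP_iu=(\cos^2\alpha)u$, with $0<\alpha<\pi/2$.

The two reflections defining $\mathcal D$ preserve the plane spanned by the tuples $u$ and $(P_iu)_i$. On that plane they are reflections in lines at angle $\alpha$. Hence $\mathcal D$ acts there as $\cos\alpha$ times a rotation by $\alpha$. From $w^0=u$, we get $R\le1$ and $r(w^T)=\sin\alpha\cos^T\alpha$.

In $\mathbb R^2$, give $\lfloor N/2\rfloor$ workers the line at angle $\theta$ to the first axis, and equally many the line at angle $-\theta$. Give any remaining worker the first axis. For $u=(1,0)$,
$$\sin^2\alpha=\frac{2\lfloor N/2\rfloor}N\sin^2\theta.$$
Choose $\theta$ so that this equals $1/(T+1)$. Then $\cos^{2T}\alpha\ge1/e$. ∎

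### B.2. Proof of Part (b)

Let $n=T+1$ and $w^0=0$, with the convention $x(0)=1$. Odd workers impose $x(k)=x(k+1)$ for even $k$, and even workers impose it for odd $k$, where $0\le k<n$. The all-ones vector is a fixed point, so $R\le\sqrt n$.

By induction, after $k$ iterations the stored values are supported on the first $k$ coordinates, and the pending reports on the first $k+1$. Thus $z=\bar w^T$ has $z(n)=0$. Each group contains at least $N/3$ workers, so (4) gives
$$r(w^T)^2\ge\frac16\sum_{k=0}^{n-1}\big(z(k)-z(k+1)\big)^2\ge\frac1{6n}\ge\frac{R^2}{6n^2}.\qquad∎$$

### B.3. Proof of Part (c)

We construct two runs that span an area which no schedule can shrink quickly.

Let $\theta=N^{-c}/\sqrt{T+1}$, for a large absolute constant $c$. Workers 1 and 2 hold the indicators of the lines through the origin at angles $\pm\theta$ to the first axis. The other workers hold $f_j(x)=x(2)^2/2$. The origin is a fixed point.

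In this proof, $O(\cdot)$ hides a fixed power of $N$ that does not depend on $c$, $T$ or the schedule.

*Step 1: an error bound.* Let $r=r(w)$ and $z=\bar w$. By (4), $z$ is within $O(r)$ of both lines. Hence $z(2)=O(r)$ and $z=O(r/\theta)$.

It follows that $g_j=O(r)$ for $j\ge3$, and then that $g_1+g_2=O(r)$. Since $g_1$ and $g_2$ are normal to the two lines, both are $O(r/\theta)$. As $w_i=2z-x_i-g_i$,

$$\|w\|=O(r(w)/\theta). \tag{11}$$

*Step 2: the dynamics at $\theta=0$.* For $j\ge3$, the second coordinate of $\Psi_j(w_j,z)$ is $w_j(2)/2$. We start these coordinates at zero, so they stay there for every $\theta$.

The state is then $(p,q)$. Here $p\in\mathbb R^{2N}$ lists the first coordinates of all $w_i$ and $v_i$, and $q=(q_1,q_2,q_1',q_2')$ lists the second coordinates of $w_1,w_2,v_1,v_2$. We use maximum norms on these vectors and induced norms on linear maps.

Fix a schedule, and cut it into *epochs*, the successive minimal intervals in which every worker arrives. The last epoch may be incomplete. At $\theta=0$, the vectors $p$ and $q$ evolve separately.

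For $p$, every new report equals the master's average. The maps are stochastic matrices, and they have two further properties.

- **Three epochs shrink the range of the entries by the factor $1-1/(2N)$.** Normalize the entries to $[0,1]$. After one epoch, each pending value is at least $1/N$ times the corresponding stored value. If the average reaches $1-1/(2N)$ in the next two epochs, all stored values are then at least $1/2$, so all entries are at least $1/(2N)$ from then on. Otherwise, all entries end below $1-1/(2N)$.
- **Errors of size $\delta$ in the new reports increase $|p|_\infty$ by at most $(N+1)\delta$ per epoch, whatever its length.** Let $m$ be the norm at the start of the epoch. Some worker does not arrive before the last iteration. Until then, induction bounds the average by $m+(N-1)\delta$ and all entries by $m+N\delta$. The last iteration adds at most $\delta$.

For $q$, put $u=(q_1'+q_2')/N$ and $e_i=q_i-q_i'$. If worker 1 arrives without worker 2, then
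$$e_1^+=u+e_2/N,\qquad u^+=(1-1/N)u-e_2/N^2,$$
and symmetrically. If both arrive, then $e_1^+=e_2^+=u$ and $u^+=(1-2/N)u$.

As $N\ge3$, the quantity $V=\max\{|u|,|e_1|/2,|e_2|/2\}$ never increases. It shrinks by the factor $1-1/(3N)$ over each minimal interval in which both workers arrive. Within such an interval, one $q_i'$ changes at most once, by at most $2V$, while $q_1'+q_2'=Nu$. So each $q_i'$ moves by at most $(2N+2)V$.

Summing over these intervals shows that every product of the $q$-maps has norm at most $9N^2$. These maps fix $\mathbf b=(1,-1,1,-1)$, and $|q-q_1'\mathbf b|_\infty\le(N+2)V$.

Group the epochs into *blocks* of $N^{c_1}$ epochs each. For a large absolute integer $c_1$, the maps $A_p$ and $A_q$ of a complete block are each within $1/(80N^2)$ of a matrix of rank at most one.

*Step 3: one block at $\theta>0$.* The tilt adds errors $O(\theta^2|p|_\infty+\theta|q|_\infty)$ to new entries of $p$, and $O(\theta|p|_\infty+\theta^2|q|_\infty)$ to new entries of $q$.

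Consider a block of $\ell$ iterations starting at $(p,q)$, and put $\epsilon=\theta^2\ell$. The values of $\epsilon$ over $T+1$ iterations sum to $N^{-2c}$. Let $\delta_p,\delta_q$ be the largest deviations from the untilted trajectory during the block. Step 2 gives
$$\delta_p=O\big(\theta^2(|p|_\infty+\delta_p)+\theta(|q|_\infty+\delta_q)\big),$$
$$\delta_q=O\big(\theta\ell(|p|_\infty+\delta_p)+\epsilon(|q|_\infty+\delta_q)\big).$$
For large $c$, solving these inequalities shows that the block map has the form

$$\mathcal M=\begin{pmatrix}A_p+O(\epsilon)&O(\theta)\\O(\epsilon/\theta)&A_q+O(\epsilon)\end{pmatrix}. \tag{12}$$

*Step 4: area is nearly conserved.* Prepend one full iteration, so that a run starts from $w=v=w^0$ and has $T+1$ iterations. Let $X$ and $X'$ be the runs starting from $(\mathbf 1,0)$ and $(0,\mathbf b)$. Both have $0<R\le1$.

The antisymmetric matrix $\Omega=XX'^\top-X'X^\top$ evolves by $\Omega^+=\mathcal M\Omega\mathcal M^\top$. Write $|\Omega|$ for its largest entry in absolute value, and put
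$$\alpha=|\Omega_{pp}|/\theta,\qquad\gamma=\theta|\Omega_{qq}|.$$
Initially $\alpha=\gamma=0$ and $\Omega_{pq}=\mathbf 1\mathbf b^\top$.

If $A$ has rank at most one and $W$ is antisymmetric, then $AWA^\top=0$. Hence, while $|\Omega_{pq}|\le2$, (12) gives
$$\alpha^+\le\tfrac12\alpha+O(1+\gamma),\qquad\gamma^+\le\tfrac12\gamma+O(\epsilon+\epsilon^2\alpha)$$
for complete blocks. For every block, including an incomplete last one, it gives
$$\Omega_{pq}^+=A_p\Omega_{pq}A_q^\top+O(\epsilon+\epsilon\alpha+\gamma).$$

By induction, the first two inequalities give $\alpha=O(1)$ and $\gamma\le1$ at the start of each block. They then give $\sum\gamma=O(N^{-2c})$. The untilted products have norm $O(1)$ and fix $\mathbf 1$ and $\mathbf b$, so the third relation gives
$$|\Omega_{pq}-\mathbf 1\mathbf b^\top|=O(N^{-2c})\le\tfrac12$$
for large $c$. This also maintains the condition $|\Omega_{pq}|\le2$.

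One entry of $\Omega_{pq}$ is the determinant of the two values of $w_1$ in the two runs. It starts at 1, so it ends at least $1/2$. The squared norms of the two final stored tuples therefore sum to at least $1/N$.

This holds for every schedule. Taking expectations and applying (11) proves the claim for one of the two starting points. ∎
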